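# Margin Complexity versus CSQ-Dimension: The Exponent 3/2 Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

The margin complexity $\mathrm{mc}(A)$ of a sign-matrix $A$ measures how well the best kernel separates the corresponding concept class. Its CSQ-dimension governs weak learning from correlational statistical queries. Kallweit and Simon (2011) proved that $\mathrm{mc}(A)\le \mathrm{CSQdim}(A)^{3/2}$. We show that this bound is optimal up to a constant factor. To this end, we prove that the halfspaces over $\{-1,1\}^d$ with integer weights of total size at most $W$ have margin complexity $\Theta(W\sqrt d)$ whenever $dW^3\le 2^d$. In this range, no kernel beats the linear kernel by more than a constant factor. We also show that the largest value of $\mathrm{CSQdim}(A^\top)$ subject to $\mathrm{CSQdim}(A)\le d$ is $\Theta(d^{3/2}/\sqrt{\log d})$.

## 1 Introduction

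There are two classical ways to make a concept class accessible to linear methods. Kernel machines embed the instances into a Euclidean ball so that every concept becomes a halfspace with a large margin. The inverse of the best possible margin is called the margin complexity. Boosting starts instead from a list of base functions such that, for every concept and every distribution, some base function is correlated with the concept. The smallest $d$ for which $d$ base functions guarantee correlation $1/d$ is called the CSQ-dimension. Feldman (2008) introduced this parameter to characterize distribution-independent weak learning from correlational statistical queries.

Kallweit and Simon (2011) showed that the two parameters of an $(m\times n)$ sign-matrix $A$ satisfy

$$\mathrm{mc}(A)\le \mathrm{CSQdim}(A)^{3/2}\quad\text{and}\quad \mathrm{CSQdim}(A)\le\lceil 32\ln(4mn)\cdot \mathrm{mc}(A)^2\rceil. \tag{1}$$

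The first inequality is the source of the exponent $2/3$ in the lower bound of Daniely and Feldman (2019) for non-interactive locally private learning. Its proof simply uses the base functions as coordinates. One might therefore expect that a non-linear feature map leads to a smaller exponent. As far as we know, this possibility has not been ruled out before.

The natural test case is the class of halfspaces of total weight at most $W$ over $\{-1,1\}^d$. For exponentially large weights, exponential lower bounds on the margin complexity follow from the work of Goldmann et al. (1992) and Sherstov (2008, 2021). Hatami et al. (2022) obtained strong lower bounds for halfspaces in three dimensions. These results determine the margin complexity only up to a polynomial, which is too coarse for testing the exponent in (1). We need the precise dependence on both $d$ and $W$, in particular for $W=d$.

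Our main results are the following (see Section 2 for the definitions):

- In Section 4, we determine the margin complexity of the matrix $\mathrm{HS}_{d,W}$ of these halfspaces up to an absolute constant:
$$\mathrm{mc}(\mathrm{HS}_{d,W})=\Theta(W\sqrt d)\qquad\text{if } dW^3\le 2^d .$$
The lower bound already holds for halfspaces with $O(\log 2W)$ relevant variables. The choice $W=d$ yields
$$\max\{\mathrm{mc}(A):\mathrm{CSQdim}(A)\le d\}=\Theta(d^{3/2}).$$
- In Section 5, we determine how much the CSQ-dimension can grow when instances and concepts exchange their roles:
$$\max\{\mathrm{CSQdim}(A^\top):\mathrm{CSQdim}(A)\le d\}=\Theta\big(d^{3/2}/\sqrt{\log d}\big).$$
For comparison, (1) gives the upper bound $O(d^3\log(mn))$.
- In Section 6, we test three more bounds of Kallweit and Simon by means of standard tools.
  - The second inequality in (1) is optimal up to a constant factor if the base functions must be Boolean. For real-valued base functions, we show optimality only up to the logarithm of the bound.
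  - Their bound on the average margin complexity in terms of the SQ-dimension w.r.t. a *fixed* distribution is optimal up to a factor $\sqrt2+o(1)$.
  - The exponent $9$ in their comparison of the generalized and the classical Forster bound can be lowered to $1$.

The hard distribution is constructed in Section 3. Its starting point is due to Goldmann et al. (1992): draw binomially distributed weights, keep the instances closest to the hyperplane, and compute second moments. With equal variances on all coordinates, however, a typical weight vector has Euclidean norm of order $W/\sqrt d$, and the desired factor $\sqrt d$ is lost. We let the variances decay so that the $L_1$-norm and the Euclidean norm become comparable. As in the pattern matrix method (Sherstov, 2011), we hide the relevant variables among many irrelevant ones. The main step is to bound each eigenvalue of the resulting covariance matrix by the influence of a single variable. This avoids any logarithmic loss.

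## 2 Definitions, Notations, and Facts

We write $\log$ for the binary logarithm and $[k]$ for $\{1,\dots,k\}$. All constants, including those hidden in asymptotic notation, are absolute. Throughout, $A$ is a matrix with entries $\pm1$ whose rows are instances and whose columns $A_j$ are concepts. The spectral norm is denoted $\|A\|_2$. For a probability vector $p$, let $\langle x,y\rangle_p=\sum_ip_ix_iy_i$.

**Margin Complexity and the Forster Bound:** An *arrangement* for $A\in\{-1,1\}^{m\times n}$ consists of vectors $u_1,\dots,u_m,v_1,\dots,v_n$ in a Euclidean unit ball of any dimension. With maxima taken over all arrangements, and for probability vectors $p,q$, we set

$$\mathrm{mc}(A)^{-1}=\max\ \min_{i,j}A_{i,j}\langle u_i,v_j\rangle,\qquad \overline{\mathrm{mc}}_{p,q}(A)^{-1}=\max\sum_{i,j}p_iq_jA_{i,j}\langle u_i,v_j\rangle .$$

Let $P=\mathrm{diag}(p)$ and $Q=\mathrm{diag}(q)$. The *generalized Forster bound* is $\mathrm{FB}_{p,q}(A)=1/\|P^{1/2}AQ^{1/2}\|_2$. Subscripts are omitted when $p$ and $q$ are uniform. It is known (Forster, 2002; Forster and Simon, 2006) that

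$$\mathrm{mc}(A)\ge\overline{\mathrm{mc}}(A)\ge \mathrm{FB}(A)=\sqrt{mn}/\|A\|_2 . \tag{2}$$

**SQ- and CSQ-Dimension:** $\mathrm{SQdim}_p(A)$ is the largest $d$ such that some $d$ columns of $A$ pairwise satisfy $|\langle A_j,A_{j'}\rangle_p|\le1/d$. The correlation that $N$ base functions can guarantee is

$$\mathrm{cor}_N(A)=\max_{h_1,\dots,h_N\in[-1,1]^m}\ \min_{j,\,p}\ \max_{l\in[N]}|\langle h_l,A_j\rangle_p| .$$

It is non-decreasing in $N$. We set $\mathrm{CSQdim}(A)=\min\{N:\mathrm{cor}_N(A)\ge1/N\}$. If the base functions are restricted to $\{-1,1\}^m$, we write $\mathrm{CSQdim}^{\pm}(A)$. The following reformulation is standard (cf. Goldmann et al., 1992).

**Lemma 1** *We have $\mathrm{cor}_N(A)\ge\tau$ iff there are $x_i\in[-1,1]^N$ and $w_j\in\mathbb R^N$ with $\|w_j\|_1\le1$ such that $A_{i,j}\langle x_i,w_j\rangle\ge\tau$ for all $i,j$. Boolean base functions correspond to $x_i\in\{-1,1\}^N$.*

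**Proof:** Let $x_i$ consist of the $i$-th components of $h_1,\dots,h_N$. Then
$$\max_l|\langle h_l,A_j\rangle_p|=\max_{\|w\|_1\le1}\sum_ip_iA_{i,j}\langle x_i,w\rangle.$$
For each $j$, exchange $\min_p$ and $\max_w$ by the minimax theorem. ■

The arrangement $u_i=x_i/\sqrt N$, $v_j=w_j$ gives the bound of Kallweit and Simon in a form with two parameters:

$$\mathrm{mc}(A)\le\sqrt N/\mathrm{cor}_N(A). \tag{3}$$

**Halfspaces of Bounded Weight:** The rows of $\mathrm{HS}_{d,W}$ are indexed by $x\in\{-1,1\}^d$. Its columns are indexed by those $w\in\mathbb Z^d$ for which $\|w\|_1$ is odd and at most $W$. The entries are $\mathrm{sign}\langle w,x\rangle$. Since $\langle w,x\rangle$ is an odd integer, Lemma 1 and (3) yield

$$\mathrm{cor}_d(\mathrm{HS}_{d,W})\ge1/W\quad\text{and}\quad \mathrm{mc}(\mathrm{HS}_{d,W})\le W\sqrt d . \tag{4}$$

**Fourier Analysis:** Expectations and $L_r$-norms of functions on a Boolean cube refer to the uniform distribution. Let $\chi_S(x)=\prod_{i\in S}x_i$ and $\hat f(S)=\mathbb E[f\chi_S]$. Bonami's hypercontractive inequality (see O'Donnell, 2014) states that

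$$\|f\|_r^2\le\sum_S(r-1)^{|S|}\hat f(S)^2\qquad\text{for all } r\ge2 . \tag{5}$$

**Centered Binomials:** Let $B_t$ be the number of heads in $2t$ fair coin tosses minus $t$. Put $\rho_t=\binom{2t}{t}4^{-t}$ and $\eta_t=\rho_t/(t+1)$. Then

$$\Pr[B_t=0]=(t+1)\eta_t,\qquad \Pr[B_t=1]=t\,\eta_t,\qquad \frac{\eta_{t+1}}{\eta_t}=1-\frac3{2t+4}. \tag{6}$$

We use the standard estimates $\rho_t\le(t+1)^{-1/2}$ for $t\ge0$ and $\rho_t\ge1/(2\sqrt t)$ for $t\ge1$.

## 3 A Hard Distribution on Halfspaces

Fix an integer $M\ge1$, and let $k$ be the least positive integer with $kM^3\le2^k$. The integers $3M$ and $\lceil6\log M\rceil+4$ both satisfy this inequality. Hence

$$k\le3M\quad\text{and}\quad k\le6\log(2M). \tag{7}$$

In this section we assume that $d\ge k$. Set $t_i=\lceil M/i^2\rceil^2$ for $i\in[k]$, and let $T=\sum_it_i$. Then

$$M\le\sqrt T\le\sum_{i=1}^k\sqrt{t_i}\le2M+k\le5M . \tag{8}$$

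Let $\zeta_1,\dots,\zeta_k$ be independent, with $\zeta_i$ distributed as $B_{t_i}$. Let $\pi:[k]\to[d]$ be an independent, uniformly random injection. The random vector $w\in\mathbb Z^d$ has components $w_{\pi(i)}=\zeta_i$ and zeros elsewhere. We define

$$\psi_w(x)=\begin{cases}\langle w,x\rangle&\text{if }|\langle w,x\rangle|=1,\\0&\text{otherwise.}\end{cases}$$

If $\psi_w(x)\ne0$, then $\|w\|_1$ is odd and $\psi_w(x)=\mathrm{sign}\langle w,x\rangle$. We will show that $\psi$ has mass $\Omega(1/M)$ on halfspaces of weight $O(M)$, while its operator norm is only $O(1/(M^2\sqrt d))$.

### 3.1 The Mass Next to the Hyperplane

**Lemma 2** *For every $x\in\{-1,1\}^d$:*
$$\Pr\big[\psi_w(x)\ne0\text{ and }\|w\|_1\le12M\big]\ge\frac1{20M}.$$

**Proof:** The distribution of $w$ is invariant under sign changes of its components, so we may assume that $x=\vec1$. Then $\langle w,x\rangle=\sum_i\zeta_i$ is distributed as $B_T$, and
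$$\Pr[|B_T|=1]=\frac{2T}{T+1}\,\rho_T\ge\rho_T\ge\frac1{10M}.$$

Condition on $\sum_i\zeta_i=1$; the value $-1$ is symmetric. Now exactly $T+1$ of the $2T$ coins show heads, and $\zeta_i+t_i$ is hypergeometric with $2t_i$ draws. Thus $\zeta_i$ has conditional mean $t_i/T$ and conditional variance at most $t_i/2$. By (8), the conditional expectation of $\|w\|_1$ is at most $\sum_i(t_i/T+\sqrt{t_i})\le6M$. By Markov's inequality, $\|w\|_1\le12M$ holds with conditional probability at least $1/2$. ■

### 3.2 The Spectrum

We first consider the $k$ relevant variables only. For $z\in\{-1,1\}^k$, define $\psi_\zeta(z)$ in the same way as above.

**Lemma 3** *Let $g(a)=2(2a-T)\,\eta_a\,\eta_{T-a}$ for $a=0,\dots,T$.*

1. *For all $z,z'\in\{-1,1\}^k$:* $\ \mathbb E[\psi_\zeta(z)\psi_\zeta(z')]=g\big(\sum_{i:z_i=z_i'}t_i\big)$.
2. *For all integers $a,b\ge0$ with $a+b=T-1$:*
$$|g(a+1)-g(a)|\le30\,T^{-1/2}\,(\min\{a,b\}+1)^{-5/2}.$$

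**Proof:**

1. Let $a=\sum_{i:z_i=z_i'}t_i$ and $b=T-a$. The sums $U=\sum_{i:z_i=z'_i}\zeta_iz_i$ and $V=\sum_{i:z_i\ne z'_i}\zeta_iz_i$ are independent and distributed as $B_a$ and $B_b$. We have $\langle\zeta,z\rangle=U+V$ and $\langle\zeta,z'\rangle=U-V$. So $\psi_\zeta(z)\psi_\zeta(z')$ equals $1$ if $(U,V)=(\pm1,0)$, equals $-1$ if $(U,V)=(0,\pm1)$, and vanishes otherwise. By (6), its expectation is
$$2\eta_a\eta_b\big(a(b+1)-(a+1)b\big)=2(a-b)\eta_a\eta_b=g(a).$$

2. We have $g(a+1)=2(a-b+1)\eta_{a+1}\eta_b$ and $g(a)=2(a-b-1)\eta_a\eta_{b+1}$. By (6),
$$g(a+1)-g(a)=2\eta_a\eta_b\left(2-\frac{3(a-b+1)}{2a+4}+\frac{3(a-b-1)}{2b+4}\right).$$
Let $\nu=\min\{a,b\}+1\le T$. The term in parentheses has absolute value at most $2+3T/\nu\le5T/\nu$. Since $\max\{a,b\}+1\ge T/2$, we also have $\eta_a\eta_b\le(\nu T/2)^{-3/2}$. The claim follows from $10\cdot2^{3/2}<30$. ■

**Lemma 4** *There is a constant $C_0$ for which the following holds. For distinct $S,S'\subseteq[d]$, we have $\mathbb E[\hat\psi_w(S)\hat\psi_w(S')]=0$. The numbers $\lambda_S=\mathbb E[\hat\psi_w(S)^2]$ satisfy $\lambda_\emptyset=0$ and*
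$$\lambda_S\le\frac{C_0}{dM^4}\left(\frac kd\right)^{|S|-1}\qquad\text{for }S\ne\emptyset .$$

**Proof:** For $y\in\{-1,1\}^k$, let $\kappa(y)=g(\sum_{i:y_i=1}t_i)$. Applying Lemma 3 with $z'_i=z_iy_i$, we get, for all $I,I'\subseteq[k]$,

$$\mathbb E[\hat\psi_\zeta(I)\hat\psi_\zeta(I')]=\mathbb E_z[\chi_I(z)\chi_{I'}(z)]\cdot\hat\kappa(I')=\begin{cases}\hat\kappa(I)&\text{if }I=I',\\0&\text{otherwise.}\end{cases} \tag{9}$$

Lemma 3 also shows that $|\kappa(y)|\le\Pr[|B_T|=1]\le2/M$.

Fix $i\in[k]$. For uniformly random $y$, let
$$a=\sum_{j\ne i:\,y_j=1}t_j\qquad\text{and}\qquad b=\sum_{j\ne i:\,y_j=-1}t_j .$$
Averaging over $y_i$ first, we see that every $I$ containing $i$ satisfies

$$|\hat\kappa(I)|\le\delta_i:=\tfrac12\,\mathbb E\,|g(a+t_i)-g(a)| . \tag{10}$$

The event $\min\{a,b\}=0$ has probability at most $4\cdot2^{-k}$. Since $g(a)$ and $g(a+t_i)$ are values of $\kappa$, this event contributes at most $8\cdot2^{-k}/M$ to $\delta_i$. Outside this event, we apply the second part of Lemma 3 to each of the $t_i$ unit steps from $a$ to $a+t_i=T-b$. This gives
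$$\tfrac12|g(a+t_i)-g(a)|\le15\,t_i\,T^{-1/2}\big(a^{-5/2}+b^{-5/2}\big).$$

The probability that $j$ is the least index different from $i$ with $y_j=1$ is at most $2^{1-j}$. In that case $a\ge t_j\ge M^2/j^4$. Therefore
$$\mathbb E\big[a^{-5/2};\,a>0\big]\le\frac{C_1}{M^5},\qquad\text{where } C_1=\sum_{j\ge1}2^{1-j}j^{10}<\infty .$$
The same bound holds for $b$. We sum over $i$ and use (8) and $kM^3\le2^k$:

$$\sum_{i=1}^k\delta_i\le\frac{30C_1\sqrt T}{M^5}+\frac{8k2^{-k}}M\le\frac{C_0}{M^4},\qquad\text{where } C_0=150C_1+8 . \tag{11}$$

Now we bring in the injection $\pi$. The coefficient $\hat\psi_w(S)$ equals $\hat\psi_\zeta(\pi^{-1}(S))$ if $S\subseteq\pi([k])$, and it is zero otherwise. So orthogonality follows from (9) by conditioning on $\pi$. Since $\psi_w$ is an odd function, $\lambda_\emptyset=0$. For $S\ne\emptyset$, fix $s\in S$. By (9) and (10),
$$\lambda_S\le\sum_{i=1}^k\delta_i\Pr\big[\pi(i)=s,\ S\subseteq\pi([k])\big]\le\frac1d\left(\frac kd\right)^{|S|-1}\sum_{i=1}^k\delta_i .$$
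Together with (11), this proves the lemma. ■

For $h:\mathbb Z^d\to\mathbb R$, define a function on $\{-1,1\}^d$ by $(Rh)(x)=\mathbb E_w[\psi_w(x)h(w)]$.

**Corollary 5** *If $r\ge2$ and $(r-1)k\le d$, then*
$$\|Rh\|_r^2\le\frac{C_0(r-1)}{dM^4}\,\mathbb E[h(w)^2].$$

**Proof:** We have $\widehat{Rh}(S)=\mathbb E[\hat\psi_w(S)h(w)]$, which vanishes if $\lambda_S=0$. By the orthogonality in Lemma 4 and Bessel's inequality,
$$\sum_{S:\lambda_S>0}\widehat{Rh}(S)^2/\lambda_S\le\mathbb E[h(w)^2].$$
So (5) yields $\|Rh\|_r^2\le\max_S(r-1)^{|S|}\lambda_S\cdot\mathbb E[h(w)^2]$. It remains to insert the bound on $\lambda_S$. ■

## 4 The Margin Complexity of Halfspaces of Bounded Weight

**Theorem 6** *There is a constant $c>0$ such that, for all positive integers $d,W$ with $dW^3\le2^d$:*
$$c\,W\sqrt d\le \mathrm{mc}(\mathrm{HS}_{d,W})\le W\sqrt d .$$
*The lower bound remains valid if only the columns with at most $6\log(2W)$ non-zero weights are kept.*

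**Proof:** The upper bound is (4). The $d$ columns indexed by the standard unit vectors are orthogonal, so (2) gives the lower bound $\sqrt d$. This settles the case $W<12$.

For $W\ge12$, we apply Section 3 with $M=\lfloor W/12\rfloor\ge W/24$. Since $dM^3\le2^d$, we have $k\le d$. Consider an arrangement $(u_x),(v_w)$ with margin $\gamma>0$ on all columns that have at most $k$ non-zero weights. Put $v_w=0$ for all other $w\in\mathbb Z^d$. Then $\psi_w(x)\langle u_x,v_w\rangle$ is never negative, and it is at least $\gamma$ on the event in Lemma 2. Hence
$$\frac\gamma{20M}\le\mathbb E_{x,w}\big[\psi_w(x)\langle u_x,v_w\rangle\big].$$

Let $f_l(x)$ and $h_l(w)$ be the $l$-th components of $u_x$ and $v_w$. By Corollary 5 with $r=2$, the right-hand side equals
$$\sum_l\mathbb E_x[f_l\cdot Rh_l]\le\sqrt{\frac{C_0}{dM^4}}\ \sum_l\sqrt{\mathbb E[f_l^2]\,\mathbb E[h_l^2]}\le\sqrt{\frac{C_0}{dM^4}} .$$
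The last step uses the Cauchy–Schwarz inequality and $\|u_x\|_2,\|v_w\|_2\le1$. We conclude that $1/\gamma\ge M\sqrt d/(20\sqrt{C_0})$. The claim about the number of non-zero weights follows from (7). ■

**Corollary 7**

1. *If $(d/2^d)^{1/3}\le\tau\le1$, then $\max\{\mathrm{mc}(A):\mathrm{cor}_d(A)\ge\tau\}=\Theta(\sqrt d/\tau)$.*
2. *$\max\{\mathrm{mc}(A):\mathrm{CSQdim}(A)\le d\}=\Theta(d^{3/2})$. The same holds for $\mathrm{CSQdim}^\pm$.*

**Proof:** The upper bounds follow from (3). For the first lower bound, apply (4) and Theorem 6 with $W=\lfloor1/\tau\rfloor$. For the second, choose $W=d$, which is admissible for $d\ge16$. The base functions behind (4) are the coordinate functions, and these are Boolean. ■

## 5 The CSQ-Dimension of the Transpose

Margin complexity is invariant under transposition. The CSQ-dimension is not, because Lemma 1 measures rows and columns in different norms. Rescaling the vectors in that lemma shows that $\mathrm{cor}_d(A^\top)\ge\mathrm{cor}_d(A)/d$. The next two lemmas give matching bounds when more base functions are allowed.

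The first lemma rests on the fact that a random $\pm1$-polytope contains a large cube. Results of this kind are due to Giannopoulos and Hartzoulaki (2002) and Litvak et al. (2005). We include a short proof of what we need.

**Lemma 8** *For sufficiently large $d$, all $N$ with $d^{5/4}\le N\le2^d$, and every sign-matrix $A$:*
$$\mathrm{cor}_N(A^\top)=\Omega\left(\sqrt{\frac{\log N}d}\cdot\mathrm{cor}_d(A)\right).$$

**Proof:** Let $b=\lfloor\frac1{10}\log_{11}N\rfloor$, so that $1\le b\le d$, and let $\varepsilon=\frac16\sqrt{b/d}$. Partition $[d]$ into $b$ blocks of size at most $2d/b$.

Fix $y\in\mathbb R^d$ with $\|y\|_1=1$, and let $\sigma\in\{-1,1\}^d$ be uniformly random. For a block $J$, the symmetric variable $Z=\sum_{i\in J}\sigma_iy_i$ satisfies $\mathbb E Z^4\le3(\mathbb EZ^2)^2$. The Paley–Zygmund inequality gives $\Pr[Z\ge\|y_J\|_2/2]\ge3/32>1/11$. The blocks are independent. Thus, with probability at least $11^{-b}\ge N^{-1/10}$,
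$$\langle\sigma,y\rangle\ge\frac12\sum_J\|y_J\|_2\ge\frac12\sqrt{\frac b{2d}}\ge2\varepsilon .$$

The $L_1$-unit sphere has an $\varepsilon$-net w.r.t. $L_1$ of size at most $(1+2/\varepsilon)^d\le(13\sqrt d)^d$. Draw $\sigma_1,\dots,\sigma_N$ independently. The probability that some net point $y$ has $\max_l\langle\sigma_l,y\rangle<2\varepsilon$ is at most $(13\sqrt d)^d\exp(-N^{9/10})$. This is less than $1$ for large $d$, because $N^{9/10}\ge d^{9/8}$.

We can therefore fix $\sigma_1,\dots,\sigma_N$ such that $\max_l\langle\sigma_l,y\rangle\ge\varepsilon\|y\|_1$ for all $y\in\mathbb R^d$. By the separation theorem, their convex hull contains $[-\varepsilon,\varepsilon]^d$.

Let $x_i,w_j\in\mathbb R^d$ be given by Lemma 1 for $\tau=\mathrm{cor}_d(A)$. Write $\varepsilon x_i=\sum_l\alpha_{i,l}\sigma_l$ with a probability vector $\alpha_i$. Let $z_j=(\langle\sigma_l,w_j\rangle)_{l\in[N]}\in[-1,1]^N$. Then
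$$A_{i,j}\langle z_j,\alpha_i\rangle=\varepsilon A_{i,j}\langle x_i,w_j\rangle\ge\varepsilon\tau .$$
By Lemma 1, $\mathrm{cor}_N(A^\top)\ge\varepsilon\tau$. ■

For the converse, we use Corollary 5 with a large value of $r$. Hypercontractivity plays a similar role in the one-way communication bounds of Gavinsky et al. (2008).

**Lemma 9** *If $W\ge12$, $N\ge2$ and $6\log W\log N\le d$, then*
$$\mathrm{cor}_N(\mathrm{HS}_{d,W}^\top)=O\left(\sqrt{\frac{\log N}d}\cdot\frac1W\right).$$

**Proof:** Let $M=\lfloor W/12\rfloor$ and $r=1+\log N$. By (7), $k\le(r-1)k\le d$, so the results of Section 3 apply. Let $h_1,\dots,h_N$ attain $\tau=\mathrm{cor}_N(\mathrm{HS}_{d,W}^\top)$. These are $[-1,1]$-valued functions on the column indices of $\mathrm{HS}_{d,W}$. We extend them by zero to $\mathbb Z^d$.

Fix $x$, and condition the random vector $w$ on the event that $\psi_w(x)\ne0$ and $\|w\|_1\le W$. By Lemma 2, this event has some probability $\mu\ge1/(20M)$. Under the conditional distribution, the correlation between $h_l$ and the function $w\mapsto\mathrm{sign}\langle w,x\rangle$ equals $(Rh_l)(x)/\mu$. Hence $\max_l|(Rh_l)(x)|\ge\tau/(20M)$ for every $x$. Corollary 5 now gives
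$$\frac\tau{20M}\le\Big(\sum_{l=1}^N\|Rh_l\|_r^r\Big)^{1/r}\le N^{1/r}\sqrt{\frac{C_0\log N}{dM^4}} .$$
Since $N^{1/r}\le2$ and $M\ge W/24$, the lemma follows. ■

**Theorem 10** *As $d\to\infty$:*
$$\max\{\mathrm{CSQdim}(A^\top):\mathrm{CSQdim}(A)\le d\}=\Theta\big(d^{3/2}/\sqrt{\log d}\big).$$
*This order is attained by $\mathrm{HS}_{d,d}$.*

**Proof:** If $\mathrm{CSQdim}(A)\le d$, then $\mathrm{cor}_d(A)\ge1/d$. Let $N=\lceil Cd^{3/2}/\sqrt{\log d}\,\rceil$. Lemma 8 gives $\mathrm{cor}_N(A^\top)=\Omega(\sqrt{\log d}/d^{3/2})$. This is at least $1/N$ if the constant $C$ is large enough.

Conversely, $\mathrm{CSQdim}(\mathrm{HS}_{d,d})\le d$ by (4). Let $N=\mathrm{CSQdim}(\mathrm{HS}_{d,d}^\top)$. For large $d$, the first part shows that $N\le d^2$. By Lemma 9,
$$\frac1N\le\mathrm{cor}_N(\mathrm{HS}_{d,d}^\top)\le\mathrm{cor}_{d^2}(\mathrm{HS}_{d,d}^\top)=O\big(\sqrt{\log d}/d^{3/2}\big).\qquad■$$

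## 6 Three Further Relations

### 6.1 From Margins to Base Functions

Up to a constant factor, the second inequality in (1) also holds for Boolean base functions. This follows from the familiar rounding by random hyperplanes. For an optimal arrangement and a standard Gaussian vector $\xi$, the variable $A_{i,j}\,\mathrm{sign}\langle\xi,u_i\rangle\,\mathrm{sign}\langle\xi,v_j\rangle$ has mean at least $2/(\pi\,\mathrm{mc}(A))$. Take $N=\lceil5\,\mathrm{mc}(A)^2\ln(2mn)\rceil$ independent copies of $\xi$. By Hoeffding's inequality, some outcome makes all $mn$ sums positive, and hence at least $1$. By Lemma 1, $\mathrm{CSQdim}^\pm(A)\le N$.

We obtain lower bounds by counting, in the spirit of Ben-David et al. (2002) and Larsen and Nelson (2017).

**Theorem 11** *Let $n\ge9$ and $1\le s\le\sqrt n$ be integers, and let $L=\frac s2\log n$. Among the $(n^2\times n)$ sign-matrices with $\mathrm{mc}(A)^2\le10s$, there is one with $\mathrm{CSQdim}^\pm(A)\ge L/2$, and there is one with $\mathrm{CSQdim}(A)\ge L/\log(14L)$.*

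**Proof:** Let $m=n^2$, and consider the matrices with exactly $s$ entries $+1$ in each row. There are $\binom ns^m\ge2^{Lm}$ of them. Let $a_i\in\{0,1\}^n$ indicate the positive entries of row $i$, and let $\vec e_j$ be the $j$-th unit vector. Then $A_{i,j}=\langle(2a_i,-1),(\vec e_j,1)\rangle$, so that $\mathrm{mc}(A)^2\le2(4s+1)\le10s$.

Let $D$ be the largest CSQ-dimension in this family. We have $D\le n$, since the columns can serve as base functions. For each matrix, take the vectors from Lemma 1 with $N=D$ and $\tau=1/D$. Round the components of $x_i$ towards zero to multiples of $1/(3D)$, and those of $w_j$ to multiples of $1/(3D^2)$. Each inner product changes by at most $2/(3D)$, so the rounded vectors still determine the matrix. Since $6D^2+1\le2^n$,
$$2^{Lm}\le(6D+1)^{Dm}(6D^2+1)^{Dn}\le(14D)^{Dm}.$$
This implies $D\ge L/\log(14L)$. For Boolean base functions, the factor $(6D+1)^{Dm}$ is replaced by $2^{Dm}$, and we get $2^{Lm}\le4^{Dm}$. ■

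### 6.2 The SQ-Dimension for a Fixed Distribution

For $d=\mathrm{SQdim}_p(A)$, Kallweit and Simon proved that $\max_q\overline{\mathrm{mc}}_{p,q}(A)^2<d(d+1)^2$. The classical equiangular vectors obtained from a bent function show that this is essentially optimal.

**Theorem 12** *For every $d=2^s\ge4$, there is a sign-matrix $A$ such that $\mathrm{SQdim}_p(A)=d$ for the uniform distribution $p$, and $\overline{\mathrm{mc}}(A)^2\ge d^2(d-1)/2$.*

**Proof:** The set $X=\{(a,b)\in\mathbb F_2^s\times\mathbb F_2^s:a\cdot b=1\}$ has $d(d-1)/2$ elements. Let $G$ consist of those rows of the character table of $\mathbb F_2^{2s}$ that are indexed by $X$. All Fourier coefficients of $(-1)^{a\cdot b}$ equal $\pm1/d$. So every non-trivial character sums to $\pm d/2$ over $X$, and distinct columns of $G$ have correlation $\pm1/(d-1)$.

Let $A=H\otimes G$ for a Hadamard matrix $H$ of order $d$. Then $A$ has $d$ orthogonal columns. Among any $d'>d$ columns, two come from the same column of $H$. Their correlation has absolute value $1/(d-1)>1/d'$. Thus $\mathrm{SQdim}_p(A)=d$. The rows of $A$ are orthogonal, so $\mathrm{FB}(A)^2$ equals their number $d^2(d-1)/2$. Now apply (2). ■

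### 6.3 The Forster Bound on Sub-matrices

Let $A''$ range over the sub-matrices of $A$. Kallweit and Simon bounded $\max_{p,q}\mathrm{FB}_{p,q}(A)$ by $O(\max_{A''}\mathrm{FB}(A'')^9)$. This exponent can be improved.

We use the following theorem of Marcus et al. (2015). If $v_1,v_2,\dots$ are finitely many independent, finitely supported random vectors with $\sum_i\mathbb E[v_iv_i^\top]=I$ and $\mathbb E\|v_i\|_2^2\le\epsilon$, then $\|\sum_iv_iv_i^\top\|_2\le(1+\sqrt\epsilon)^2$ with positive probability.

Suppose that a finitely supported random unit vector $v$ satisfies $\|\mathbb E[vv^\top]\|_2\le1/N$. Take $N$ independent copies, and add deterministic vectors of norm at most $1$ so that the total covariance is $I$. Then some outcome satisfies $\|\sum_{i\le N}v_iv_i^\top\|_2\le4$. In such an outcome, no vector occurs more than four times.

**Theorem 13** *For every sign-matrix $A$:*
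$$\max_{A''}\mathrm{FB}(A'')\le\max_{p,q}\mathrm{FB}_{p,q}(A)\le23\max_{A''}\mathrm{FB}(A'').$$

**Proof:** The first inequality follows by choosing $p$ and $q$ uniform on subsets. For the second, let $F=\mathrm{FB}_{p,q}(A)$ and $L=\lfloor F^2/64\rfloor$. If $L=0$, a single entry serves as $A''$. So let $L\ge1$.

Apply the above remark with $N=64L$ to $v=P^{1/2}A_j$, where $j$ is drawn from $q$. We obtain a sub-matrix $A'$ with $16L$ columns and $\|P^{1/2}A'\|_2^2\le4$.

Next, let $v$ be a row of $A'$ drawn from $p$ and divided by $\sqrt{16L}$. Then $\|\mathbb E[vv^\top]\|_2\le1/(4L)$. The remark with $N=4L$ yields an $(L\times16L)$ sub-matrix $A''$ with $\|A''\|_2^2\le64L$. Thus $\mathrm{FB}(A'')^2\ge L/4\ge F^2/512$. ■

**Conclusions:** Suppose that $d$ base functions guarantee correlation $\tau$. Using them as coordinates gives margin $\tau/\sqrt d$. For $\tau\ge(d/2^d)^{1/3}$, no feature map improves on this by more than a constant factor in the worst case. In particular, the lower bound of Daniely and Feldman (2019) cannot be strengthened by lowering the exponent in (1). The same halfspaces are extremal for transposition, where polynomially many base functions recover only a factor of order $\sqrt{\log d}$ out of the lost factor $\sqrt d$.

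**Open Problems:** For real-valued base functions, Theorem 11 leaves a gap of order $\log(\mathrm{mc}(A)\log(mn))$ to the second inequality in (1). We do not know which side is correct. Theorem 12 concerns a fixed distribution only. It does not determine the best exponents once the SQ-dimension is maximized over all distributions. In particular, it does not settle how large $\max_q\mathrm{SQdim}_q(A^\top)$ can be in terms of $\max_p\mathrm{SQdim}_p(A)$.
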